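\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\begin{document}

\begin{center}
{\Large\textbf{On the existence of maximum-norm covariance models on a finite set of sites}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We ask for which exponents $p$ the function $\exp(-a\|\mathbf i-\mathbf j\|_\infty^p)$ is a covariance, for every $a>0$, on a cubic grid of $N$ sites in dimension $d$. The largest such exponent is $1$ for $d=2$. We prove that it has exact order $(\log N)^{3/2}N^{-1/2}$ for $d=3$, and that it is asymptotic to a constant times $N^{-1}$ for $d\ge4$. For the worst choice of $N$ sites in dimension three, the exact order is $N^{-1/2}$. More generally, in a finite-dimensional normed space the worst-case exponent is at least of order $N^{-1/2}$ if the space embeds in $L_0$, and is exactly of order $N^{-1}$ otherwise.

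\section{Introduction}

\noindent Regression models for spatial data require a description of the dependence between errors, usually through a function of the distance between sites. With a non-Euclidean distance, the familiar functions need not be covariances (see \cite{curriero}). Bouka, Pambo Bello and Nkiet \cite{bpn} study the semi-functional model
\begin{equation}\label{model}
Y_{\mathbf i}=\langle\phi,X_{\mathbf i}\rangle_H+\langle\gamma,X'_{\mathbf i}\rangle_G+r\Big(\frac{\mathbf i}{\mathbf n+\mathbf 1}\Big)+\epsilon_{\mathbf i}
\end{equation}
on a rectangular grid of any dimension $d\ge2$. Their Assumption 7 is the case $p=1$ of
\begin{equation}\label{cov}
\mathrm{Cov}(\epsilon_{\mathbf i},\epsilon_{\mathbf j})=\sigma^2\exp(-a\|\mathbf i-\mathbf j\|^p),
\end{equation}
where $\|\cdot\|$ is the maximum norm introduced in their Assumption 5. The constant $a>0$ is arbitrary, and the condition is imposed only at the observed sites. This raises a question: \emph{for which $p$ does (\ref{cov}) exist on the observed sites, whatever the value of $a$?}

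On the whole of $\R^d$, this is a problem of Schoenberg \cite{schoenberg}. Misiewicz \cite{misiewicz} proved that no $p>0$ works for the maximum norm when $d\ge3$; a direct proof appears in \cite{dsw}. Koldobsky \cite{kold09} proved that a non-constant continuous positive definite function of a norm can exist only if the space embeds in $L_0$, a notion due to \cite{kkyy}. On a finite set the situation is different. Deza and Maehara \cite{dm} showed that every $p\le1.44/N$ works in every metric space with $N$ points. Thus the largest exponent on a growing grid is positive and tends to zero. To our knowledge its order was unknown, and no lower bound of larger order than $1/N$ was available for three-dimensional norms. We determine the order both for grids and for the worst designs.

Section \ref{s2} defines the exponents, and Section \ref{s3} states the results. Section \ref{s4} applies them to (\ref{model}). A discussion follows in Section \ref{s5}, and all proofs are collected in Section \ref{s6}.

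\section{Admissible exponents}\label{s2}

\noindent Let $E=(\R^d,\|\cdot\|)$ be a normed space and let $S\subset E$ be finite. A \emph{contrast} is a vector $c=(c_x)_{x\in S}$ with $\sum_xc_x=0$. Put
\[
Q_p(c)=-\sum_{x,y\in S}c_x\overline{c_y}\,\|x-y\|^p .
\]
Allowing complex contrasts changes nothing, because $Q_p(c)=Q_p(\mathrm{Re}\,c)+Q_p(\mathrm{Im}\,c)$. By \cite{schoenberg}, the following properties are equivalent:
\begin{itemize}
\item[(a)] $\exp(-a\|x-y\|^p)$ is a covariance on $S$ for all $a>0$;
\item[(b)] $Q_p(c)\ge0$ for all contrasts, that is, $\|x-y\|^p$ is a variogram on $S$;
\item[(c)] $(S,\|x-y\|^{p/2})$ embeds isometrically in a Euclidean space.
\end{itemize}
If they hold for $p$, they hold for all smaller positive exponents. We call such $p$ \emph{admissible} and denote their supremum by $\wp(S)$. In metric geometry, $\wp(S)$ is the supremal negative type, or generalized roundness, of $S$. It can only decrease when sites are added. For $N\ge3$, set
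\[
\wp_E(N)=\inf\{\wp(S):S\subset E,\ |S|=N\}.
\]
Three collinear points and the theorem of \cite{dm} give
\begin{equation}\label{dmb}
1.44/N\le\wp_E(N)\le2 .
\end{equation}
We write $\ell_\infty^d$ for $\R^d$ with the maximum norm, $\mathcal I_n=\{1,\dots,n\}^d\subset\ell^d_\infty$ for the grid, and $|x|$ for the Euclidean norm. The notation $u\asymp v$ means that $u/v$ stays between two positive constants.

\section{Assumptions and results}\label{s3}

\noindent The first theorem concerns grids. Its last part involves the constant
\[
\lambda_d=\sup\Big\{\iint f(x)f(y)\log\|x-y\|_\infty\,dx\,dy:\ f\in L^2([0,1]^d),\ \int f=0,\ \int f^2\le1\Big\}.
\]

\begin{theorem}\label{t1}
Let $n\ge3$ and $N=n^d$.
\begin{itemize}
\item[(i)] If $d=2$, then $\wp(\mathcal I_n)=1$.
\item[(ii)] If $d=3$, then $\displaystyle\wp(\mathcal I_n)\asymp\Big(\frac{\log n}{n}\Big)^{3/2}\asymp\frac{(\log N)^{3/2}}{\sqrt N}$.
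\item[(iii)] If $d\ge4$, then $0<\lambda_d<\infty$ and $N\wp(\mathcal I_n)\to1/\lambda_d$ as $n\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) is classical and is included for comparison. By monotonicity, the orders in (ii) and (iii) also hold for rectangular grids with comparable sides, as in \cite{bpn}. Part (iii) shows that a regular grid in $\ell^4_\infty$ is, up to a constant, as unfavourable as any metric space of the same cardinality.
\end{remark}

\noindent For arbitrary sites, the relevant condition is the following one from \cite{kkyy}.

\begin{Assumption}\label{a1}
The space $E$ embeds in $L_0$: there are a probability measure $\mu$ on the Euclidean unit sphere and a constant $C_0$ such that
\[
\log\|x\|=\int\log|\langle x,\xi\rangle|\,d\mu(\xi)+C_0\qquad(x\ne0).
\]
\end{Assumption}

\begin{remark}\label{rL0}
Every three-dimensional normed space satisfies Assumption \ref{a1} \cite[Corollary 4.3]{kkyy}. In any dimension, the assumption holds if and only if the Fourier transform of $\log\|\cdot\|$ is a negative distribution outside the origin \cite[Theorem 3.1]{kkyy}.
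\end{remark}

\begin{theorem}\label{t2}
Let $E$ be a normed space of dimension $d$ and let $N\ge3$.
\begin{itemize}
\item[(i)] Under Assumption \ref{a1}, $\wp_E(N)\ge\kappa_dN^{-1/2}$, where $\kappa_d>0$ depends only on $d$.
\item[(ii)] If Assumption \ref{a1} fails, then $\wp_E(N)\asymp N^{-1}$.
\item[(iii)] We have $\wp_{\ell^3_\infty}(N)\asymp N^{-1/2}$, and $\wp_{\ell^d_\infty}(N)\asymp N^{-1}$ for $d\ge4$.
\end{itemize}
\end{theorem}

\noindent Theorem \ref{t2}, Remark \ref{rL0} and property (c) immediately give the next statement.

\begin{corollary}\label{c1}
There is an absolute constant $\kappa>0$ such that any $N$ points of any three-dimensional normed space, with their distances raised to the power $\kappa/\sqrt N$, embed isometrically in a Euclidean space. The order $N^{-1/2}$ is optimal. Moreover, a finite-dimensional normed space embeds in $L_0$ if and only if $N\wp_E(N)\to\infty$.
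\end{corollary}

\begin{remark}
In dimension three, Theorem \ref{t2} improves the bound of \cite{dm} by a factor $\sqrt N$, with no condition on the separation of the sites. It also exhibits a gap: no finite-dimensional normed space has a worst-case order strictly between $N^{-1}$ and $N^{-1/2}$. Finally, the grid in $\ell^3_\infty$ is not a worst design. It gains exactly the factor $(\log N)^{3/2}$.
\end{remark}

\section{Application to the errors of the regression model}\label{s4}

\noindent Let $d\ge3$. We first take $p=1$, as in \cite{bpn}. On a $3\times2\times2$ block of sites, give the weights $1,-2,1$ to the three layers of four sites. With $q=e^{-a}$, formula (\ref{cov}) assigns to the weighted sum of errors the variance
\[
\sigma^2\{6(4+12q)-128q+32q^2\}=8\sigma^2(1-q)(3-4q).
\]
This is negative for $a<\log(4/3)$. Hence, for such $a$, no process satisfies Assumption 7 of \cite{bpn} on a grid containing this block. Their planar case is not affected.

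Theorem \ref{t1} says how far $p$ must be lowered to make every $a$ available. The resulting model has an almost flat variogram. Indeed, for $p\le\wp(\mathcal I_n)$ and $1\le m<n$, concavity gives
\[
1\le\frac{1-\exp(-am^p)}{1-\exp(-a)}\le n^{\wp(\mathcal I_n)}\longrightarrow1 .
\]
The restriction on $p$ is not caused only by the limit $a\to0$.

\begin{corollary}\label{c2}
Let $d=3$ and fix $0<a<1$. There are $K,p_0>0$ such that (\ref{cov}) is not a covariance on $\mathcal I_n$ whenever $n\ge3$ and $K(\log n/n)^{3/2}\le p\le p_0$.
\end{corollary}

\section{Discussion}\label{s5}

\noindent The orders come from expanding $\|x\|^p=1+p\log\|x\|+\frac12p^2\log^2\|x\|+\cdots$ for $x\neq0$. On contrasts, the constant term acts as a nugget effect. When $d\ge4$, the term of order $p$ already has the wrong sign for some contrasts, and it overcomes the nugget when $pN$ is of order one. When $d=3$, that term has the right sign, but its spectral density vanishes on an open cone. On this cone the term of order $p^2$ decides, which leads to $p^2N\asymp1$. A contrast on a grid of side $n$ can concentrate on the cone with polynomial accuracy only at frequencies of order at least $(\log n)/n$. This accounts for the logarithm.

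We have not determined the constants in dimension three, nor a closed form for $\lambda_d$. The exact order for other three-dimensional norms, such as $\ell^3_q$ with $2<q<\infty$, is also left open.

Several ingredients are borrowed. The Fourier transform of powers of the maximum norm was studied in \cite{kold99}. The propagation of smallness in Section \ref{pt1} is in the spirit of the Logvinenko--Sereda inequality (see \cite{kov}). Bounding a transport norm by random nested partitions, as in Section \ref{pt2}, is a standard device (see \cite{charikar}).

\section{Proofs of asymptotic results}\label{s6}

\noindent The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

\subsection{Technical Lemmas}

\noindent For a Schwartz function $f$ on $E$ with $\int f=0$, put
\[
\mathcal Q_p(f)=-\iint\|x-y\|^pf(x)\overline{f(y)}\,dx\,dy,\qquad
\mathcal L(f)=\iint\log\|x-y\|\,f(x)\overline{f(y)}\,dx\,dy.
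\]
By dominated convergence, $\mathcal Q_p(f)/p\to-\mathcal L(f)$ as $p\to0$.

\begin{lemma}\label{l1}
In each case below there is a real Schwartz function $f$, with $\int f=0$, having the stated property.
\begin{itemize}
\item[(i)] If $E=\ell^3_\infty$, then $\mathcal Q_p(f)\le-\kappa p^2$ for $0<p\le1/2$.
\item[(ii)] If $E=\ell^d_\infty$ with $d\ge4$, or if Assumption \ref{a1} fails, then $\mathcal L(f)>0$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} Start with the maximum norm. Let $\hat f\neq0$ be real, even, smooth and compactly supported in $\{|\xi_1|>|\xi_2|+\dots+|\xi_d|\}$. Since $\int f=0$,
\[
\mathcal Q_p(f)=p\int_0^\infty t^{p-1}\iint_{\|x-y\|\le t}f(x)f(y)\,dx\,dy\,dt .
\]
The Fourier transform of the indicator of $[-t,t]^d$ is $2^dt^{d-1}|\xi_1|^{-1}\E\sin(tT)$. Here $T=|\xi_1|+\sum_{j\ge2}s_j\xi_j$, and the $s_j$ are independent and uniform on $[-1,1]$. On the support of $\hat f$, $T$ stays in a compact subset of $(0,\infty)$. Insert a factor $e^{-\eta t}$, use
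\[
\int_0^\infty t^{\beta-1}e^{-\eta t}\sin(tT)\,dt=\Gamma(\beta)\,\mathrm{Im}(\eta-iT)^{-\beta},
\]
and let $\eta\to0$. With $\beta=p+d-1$, this gives
\[
\mathcal Q_p(f)=p\,\Gamma(\beta)\sin\Big(\frac{\pi\beta}2\Big)\,\pi^{-d}\int\frac{|\hat f(\xi)|^2}{|\xi_1|}\,\E T^{-\beta}\,d\xi .
\]
The sine equals $-\sin(\pi p/2)$ for $d=3$ and $-\cos(\pi p/2)$ for $d=4$. This proves (i), and (ii) for $\ell^4_\infty$. For $d>4$, multiply the four-dimensional $f$ by a Gaussian density in the other variables and let its variance tend to zero. By dominated convergence, $\mathcal L$ tends to its four-dimensional value.

If Assumption \ref{a1} fails, Remark \ref{rL0} provides a smooth $\varphi\ge0$, compactly supported outside the origin, on which the Fourier transform of $\log\|\cdot\|$ is positive. Take a smooth cutoff $\chi$, compactly supported outside the origin and equal to $1$ on the support of $\varphi$. Let $\hat f=\chi\sqrt{\varphi+\tau}$. Then $|\hat f|^2=\varphi+\tau\chi^2$, so $\mathcal L(f)>0$ for small $\tau>0$. The real or the imaginary part of $f$ has the required property. \hfill$\square$

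\bigskip
\noindent The next two lemmas concern $\mathcal I_n\subset\ell^3_\infty$. We write $L=\log n$ and $|c|_2^2=\sum_k|c_k|^2$. The index $\nu=2m+1$ runs over the positive odd integers. For a contrast $c$, put
\[
u_m=\sum_{\|k-k'\|\le m}c_k\overline{c_{k'}},\qquad
A(c)=\sum_{m\ge0}\frac{u_m}{\nu},\qquad B(c)=\sum_{m\ge0}\frac{\log\nu}{\nu}\,u_m .
\]
We have $u_0=|c|_2^2$ and $|u_m|\le\nu^3|c|_2^2$. Also $u_m=0$ for $m\ge n-1$.

\begin{lemma}\label{l2}
Uniformly in $0<p\le n^{-4/3}$ and in contrasts $c$, as $n\to\infty$,
\[
Q_p(c)=(1+o(1))|c|_2^2+2^{1-p}\{pA(c)+p^2B(c)\}.
\]
\end{lemma}

\noindent\textit{Proof.} We have $Q_p(c)=\sum_mb_mu_m$, where $b_m=(m+1)^p-m^p$ and $b_0=1$. For $1\le m<n$, the midpoint rule gives
\[
b_m=p(\nu/2)^{p-1}+O(pm^{-3})=\frac{2^{1-p}p}{\nu}\{1+p\log\nu+O(p^2L^2)\}+O(pm^{-3}).
\]
The remainders, together with the term $m=0$ of $pA(c)$, contribute $O(pn+p^3L^2n^3)|c|_2^2=o(1)|c|_2^2$. \hfill$\square$

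\bigskip
\noindent Let $\mathfrak m$ be the uniform probability measure on $[-\pi,\pi]^3$, and set
\[
\hat c(\theta)=\sum_kc_ke^{-i\langle k,\theta\rangle},\qquad D_\nu(\theta)=\prod_{j=1}^3\frac{\sin(\nu\theta_j/2)}{\sin(\theta_j/2)}.
\]
Then $u_m=\int D_\nu|\hat c|^2d\mathfrak m$. Fix a smooth function $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $\eta>0$, define
\[
F_\eta=\sum_\nu\frac{e^{-\eta\nu}}{\nu}D_\nu,\qquad \Psi=\sum_\nu\chi(\nu/n)\frac{\log\nu}{\nu}D_\nu .
\]
Because $u_m=0$ for $m\ge n-1$,
\begin{equation}\label{AB}
A(c)=\lim_{\eta\to0}\int F_\eta|\hat c|^2d\mathfrak m,\qquad B(c)=\int\Psi|\hat c|^2d\mathfrak m .
\end{equation}
Finally, put
\[
\Delta(\theta)=2\|\theta\|-|\theta_1|-|\theta_2|-|\theta_3|,\qquad \Omega=\{\theta:\|\theta\|\le L^5/n\}.
\]
The cone mentioned in Section \ref{s5} is $\{\Delta>0\}$.

\begin{lemma}\label{l3}
\begin{itemize}
\item[(i)] $F_\eta\ge0$. As $\eta\to0$, $F_\eta\to0$ uniformly on compact subsets of $\{\Delta>0,\|\theta\|\le1\}$. If $\Delta(\theta)<0$ and $\|\theta\|\le1$, then $\lim F_\eta(\theta)\ge\|\theta\|^{-3}$.
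\item[(ii)] $|\Psi|\le CLn^3$ everywhere, and $|\Psi|\le Cn^3/L^4$ outside $\Omega$.
\item[(iii)] Fix $\varepsilon>0$. For large $n$ and all $\theta\in\Omega$ with $\Delta(\theta)\ge\varepsilon L/n$,
\[
-7\Delta(\theta)^{-3}\le\Psi(\theta)\le-\|\theta\|^{-3}.
\]
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} Put $x_j=|\theta_j|/2$ and assume, by symmetry, that $x_1$ is the largest. As in Lemma \ref{l1},
\begin{equation}\label{avg}
D_\nu(\theta)=\frac{\nu^2J}{\sin x_1}\,\E\sin(\nu T),\qquad J=\frac{x_2x_3}{\sin x_2\sin x_3},\quad T=x_1+s_2x_2+s_3x_3,
\end{equation}
where $J$ is extended by continuity. If $\Delta(\theta)>0$, then $\Delta(\theta)/2\le T\le\|\theta\|$.

(i) The identity $\sin\nu x_2\sin\nu x_3=\frac\nu2\int_{|x_2-x_3|}^{x_2+x_3}\sin\nu t\,dt$ gives
\[
F_\eta\prod_j\sin x_j=\frac14\int_{|x_2-x_3|}^{x_2+x_3}\{\Pi(x_1-t)-\Pi(x_1+t)\}\,dt,
\]
where
\[
\Pi(y)=\sum_\nu e^{-\eta\nu}\cos\nu y=\frac{\sinh\eta\,\cos y}{2(\cosh^2\eta-\cos^2y)} .
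\]
This is an increasing function of $\cos y$, and $\cos(x_1-t)\ge\cos(x_1+t)$ for $x_1,t\in[0,\pi]$. Hence $F_\eta\ge0$.

Next,
\[
\sum_\nu\nu e^{-\eta\nu}\sin\nu y=\mathrm{Im}\,\frac{\cosh(\eta-iy)}{2\sinh^2(\eta-iy)}
\]
tends to zero uniformly on compact subsets of $(0,\pi)$. With (\ref{avg}), this proves the second assertion.

For the third, use
\[
4\sin\alpha_1\sin\alpha_2\sin\alpha_3=\sum_j\sin(\alpha_1+\alpha_2+\alpha_3-2\alpha_j)-\sin(\alpha_1+\alpha_2+\alpha_3)
\]
with $\alpha_j=\nu x_j$. If $\Delta(\theta)<0$ and $\|\theta\|\le1$, the four corresponding combinations of the $x_j$ lie in $(0,\pi)$. On that interval $\sum_\nu\nu^{-1}\sin\nu y=\pi/4$. By Abel's theorem, $F_\eta(\theta)\to\pi/(8\prod_j\sin x_j)\ge\|\theta\|^{-3}$.

(ii) This follows from $|D_\nu(\theta)|\le\nu^2\min(\nu,\pi/\|\theta\|)$.

(iii) Let $g(t)=\chi(t/n)\,t\log t$ and $\varepsilon L/(2n)\le y\le L^5/n$. The function $g(t)\sin ty$ has total variation $O(nL^6)=o(y^{-2})$. Comparing the sum with an integral and integrating by parts twice, we obtain
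\[
\sum_\nu g(\nu)\sin\nu y=-\frac1{2y^2}\int_0^\infty g''(t)\sin ty\,dt+o(y^{-2}).
\]
Write $g''(t)=1/t+g_1(t)$. The function $g_1$ is smooth, vanishes on $(0,2n]$, equals $-1/t$ for $t\ge3n$, and satisfies $\int|g_1''|\le CL/n^2$. Two further integrations by parts show that the last integral is $\pi/2+O(L/(ny)^2)=\pi/2+o(1)$. By (\ref{avg}), uniformly on the stated set,
\[
\Psi(\theta)=-(1+o(1))\frac{\pi}{2\|\theta\|}\,\E T^{-2}.
\]
The bounds on $T$ and the inequality $\Delta(\theta)\le\|\theta\|$ give (iii). \hfill$\square$

\bigskip
\noindent For the last lemma, suppose that Assumption \ref{a1} holds. It is preserved by linear changes of coordinates, so by John's theorem we may assume that $|x|\le\|x\|\le\sqrt d\,|x|$. Absorbing $C_0$, we obtain a random vector $\xi$ of constant length $b$ such that
\begin{equation}\label{L0}
\log\|x\|=\E\log|\langle x,\xi\rangle| .
\end{equation}
Averaging (\ref{L0}) over the Euclidean sphere bounds $b$ above and below in terms of $d$.

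\begin{lemma}\label{l4}
The following hold, with constants depending only on $d$.
\begin{itemize}
\item[(i)] $\p(|\langle x,\xi\rangle|\le\delta\|x\|)\le C\sqrt\delta$ for all $x\ne0$ and $\delta>0$.
\item[(ii)] For $0<p\le1/2$,
\[
\E|\langle x,\xi\rangle|^p=\|x\|^p\{1+p^2V(x)\},
\]
where $V$ is homogeneous of degree zero. The function $k(x)=V(x)\min(\|x\|,1)$, with $k(0)=0$, satisfies
\[
|k(x)-k(y)|\le C\min(1,\|x-y\|)^{1/8}.
\]
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} (i) Let $Z$ be independent of $\xi$, with characteristic function $e^{-|\cdot|}$. Given $\xi$, the variable $\langle Z,\xi\rangle$ is Cauchy with scale $b$. Hence
\[
\E(\log|\langle x+\delta Z,\xi\rangle|\mid\xi)=\tfrac12\log(\langle x,\xi\rangle^2+\delta^2b^2).
\]
Take $\|x\|=1$ and apply (\ref{L0}) to $x+\delta Z$ and to $x$. The expectations may be interchanged, because the positive part of the integrand is integrable. We get
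\[
\frac12\,\E\log\Big(1+\frac{\delta^2b^2}{\langle x,\xi\rangle^2}\Big)=\E\log\|x+\delta Z\|\le\E\log(1+\delta\|Z\|)\le\sqrt\delta\,\E\|Z\|^{1/2}.
\]
The left side is at least $\frac12\log2\cdot\p(|\langle x,\xi\rangle|\le\delta b)$, which proves (i).

(ii) For $\|x\|=1$, let $U_x=\log|\langle x,\xi\rangle|$. Then $\E U_x=0$ and $U_x\le C$, and (i) gives $\E U_x^4\le C$. Thus $V(x)=\E w(U_x)$, where $w(u)=(e^{pu}-1-pu)/p^2$. For $u\le C$ we have $0\le w(u)\le Cu^2$ and $|w'(u)|\le C|u|$. In particular $0\le V\le C$.

Let $x,y$ be unit vectors at distance $h$. On the event where both $|\langle x,\xi\rangle|$ and $|\langle y,\xi\rangle|$ exceed $\sqrt h$, we have $|U_x-U_y|\le C\sqrt h$. The complementary event has probability at most $Ch^{1/4}$. The Cauchy--Schwarz inequality now gives $|V(x)-V(y)|\le Ch^{1/8}$.

For general $\|x\|\ge\|y\|>0$, it follows that $|V(x)-V(y)|\le C(\|x-y\|/\|x\|)^{1/8}$. Since $V$ is bounded and $\min(\|x\|,1)\le\|x\|^{1/8}$, the estimate for $k$ follows. \hfill$\square$

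\subsection{Proof of Theorem \ref{t1}}\label{pt1}

\noindent\textit{Proof of (i).} In the plane, $2\|x\|=|x_1+x_2|+|x_1-x_2|$, so $p=1$ is admissible. The contrast with values $1,1,-1,-1$ at $(1,2),(3,2),(2,1),(2,3)$ has $Q_p=8-4\cdot2^p$, which is negative for $p>1$.

\medskip
\noindent\textit{Proof of (ii), upper bound.} By (\ref{dmb}) and (i), $0<\wp(\mathcal I_n)\le1$, so it suffices to treat large $n$. Put
\[
R=\lceil10L\rceil,\qquad \ell=\lfloor n/R\rfloor,\qquad \omega=(8\pi/\ell,0,0).
\]
Let $v_k=\ell^{-3}e^{i\langle k,\omega\rangle}$ on $\{0,\dots,\ell-1\}^3$, and let $c$ be the $R$-fold convolution of $v$. After translation, both $v$ and $c$ are contrasts on $\mathcal I_n$. We have
\[
|\hat c|=|\hat v|^R,\qquad |\hat v(\theta)|=\prod_j\left|\frac{\sin(\ell(\theta_j-\omega_j)/2)}{\ell\sin((\theta_j-\omega_j)/2)}\right|\le1 .
\]
Outside the cube $\Omega'=\{\|\theta-\omega\|\le2\pi/\ell\}$, we have $|\hat v|\le1/2$. Inside it, $\Delta\ge2\pi/\ell\ge L/n$ and $\|\theta\|\le10\pi/\ell\le L^5/n$.

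Since $|\hat c(\omega)|=1$, the Cauchy--Schwarz inequality gives $|c|_2^2\ge n^{-3}$. As $4^{-R}\le n^{-13}$, the integral of $|\hat c|^2$ outside $\Omega'$ is at most $n^{-10}|c|_2^2$. From (\ref{AB}) and Lemma \ref{l3} we obtain
\begin{equation}\label{test}
\begin{split}
0\le A(c)&\le4^{1-R}A(v)\le Cn^{-7}|c|_2^2,\\
B(c)&\le\Big\{-\Big(\frac{\ell}{10\pi}\Big)^3(1-n^{-10})+CLn^{-7}\Big\}|c|_2^2\le-\kappa\frac{n^3}{L^3}|c|_2^2 .
\end{split}
\end{equation}
In the first line we used $F_\eta\to0$ on $\Omega'$, the bound $|\hat c|^2\le4^{1-R}|\hat v|^2$ outside $\Omega'$, and $A(v)\le Cn^3$. By Lemma \ref{l2}, $Q_p(c)<0$ for $p=K(L/n)^{3/2}$, if $K$ is a sufficiently large constant.

\medskip
\noindent\textit{Proof of (ii), lower bound.} Let $c$ be a contrast with $|c|_2=1$. We claim that, for large $n$,
\begin{equation}\label{claim}
A(c)\le n^2\quad\Longrightarrow\quad B(c)\ge-C_1n^3/L^3,
\end{equation}
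where $C_1$ is an absolute constant.

Grant this, and take $p=\kappa(L/n)^{3/2}$ with $\kappa\le1$. If $A(c)>n^2$, then
\[
pA(c)+p^2B(c)\ge p(n^2-CpLn^3)\ge0
\]
by Lemma \ref{l3}(ii). Otherwise, $A(c)\ge0$ and (\ref{claim}) give $pA(c)+p^2B(c)\ge-C_1\kappa^2$. For small $\kappa$, Lemma \ref{l2} yields $Q_p(c)>0$ in both cases.

To prove (\ref{claim}), put $h=n^{-3/2}\hat c$. Since $\sum|c_k|\le n^{3/2}$, the function $h$ is $3n$-Lipschitz on $\R^3$ for the maximum norm, and $|h(\theta+i\theta')|\le e^{3n\|\theta'\|}$. Fatou's lemma and Lemma \ref{l3}(i) give
\begin{equation}\label{small}
\int_{\{\Delta<0\}\cap2\Omega}|h|^2d\mathfrak m\le n^{-3}(2L^5/n)^3A(c)\le8L^{15}n^{-4}.
\end{equation}
Let $\alpha\in(0,1)$ be the harmonic measure, seen from $0$, of the slit $[2,3]$ in $\{|z|<4\}\setminus[2,3]$. Set $\varepsilon=\alpha/168$ and $\delta=\varepsilon L/n$.

Suppose first that $\theta\in\frac32\Omega$ and $\Delta(\theta)\le-\delta$. The cube of radius $n^{-7/6}$ centred at $\theta$ lies in $\{\Delta<0\}\cap2\Omega$. By (\ref{small}), it contains a point where $|h|\le CL^8n^{-1/4}$. Therefore
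\[
|h(\theta)|\le CL^8n^{-1/4}+3n^{-1/6}\le n^{-1/7}.
\]

Suppose next that $\theta\in\Omega$ and $\Delta(\theta)\le\delta$. Choose $s\in\{-1,1\}^3$ with $s_j\theta_j\ge0$ for each $j$. Then $\Delta(\theta+ts)=\Delta(\theta)-t$ for $t\ge0$. The entire function $z\mapsto h(\theta+z\delta s)$ is thus bounded by $n^{-1/7}$ on $[2,3]$, and by $n^{12\varepsilon}$ on $\{|z|\le4\}$. The two-constants theorem (see \cite[Section 4.3]{ransford}) gives
\[
|h(\theta)|\le n^{-\alpha/7+12\varepsilon}=n^{-\alpha/14}.
\]

It follows that
\[
\int_{\Omega\cap\{\Delta\le\delta\}}|\Psi|\,|\hat c|^2d\mathfrak m\le CLn^3\cdot n^{3-\alpha/7}\cdot L^{15}n^{-3}=o(n^3/L^3).
\]
By Lemma \ref{l3}, $\Psi\ge-7\delta^{-3}$ on the rest of $\Omega$, and $\Psi\ge-Cn^3/L^4$ outside $\Omega$. Together with (\ref{AB}), these bounds prove (\ref{claim}).

\medskip
\noindent\textit{Proof of (iii).} The kernel $\log\|x-y\|$ is square integrable on $[0,1]^{2d}$, so $\lambda_d<\infty$. Take $f$ from Lemma \ref{l1}(ii). Truncate it to a large cube, and restore its zero mean by subtracting a multiple of the indicator of $[0,1]^d$. If the cube is large enough, $\mathcal L$ remains positive. On functions of mean zero, translations and dilations preserve the sign of $\mathcal L$. Hence $\lambda_d>0$.

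Divide $[0,1]^d$ into $N$ equal cubes $I_k$, $k\in\mathcal I_n$. Define a kernel by
\[
K_{n,p}=\frac{\|(k-k')/n\|^p-1}{p}\quad\text{on }I_k\times I_{k'}\text{ for }k\ne k',
\]
and $K_{n,p}=0$ on the diagonal blocks. For a real contrast $c$ and $f=\sum_kc_k1_{I_k}$,
\[
n^{-p}Q_p(c)=N\Big\{\int f^2-pN\iint K_{n,p}(x,y)f(x)f(y)\,dx\,dy\Big\}.
\]
Define $\lambda_{n,p}$ as $\lambda_d$, with $K_{n,p}$ in place of the logarithm. Averaging over the cubes shows that step functions suffice in this supremum. So $p$ is admissible if and only if $pN\lambda_{n,p}\le1$.

We have $|K_{n,p}(x,y)|\le|\log(\|x-y\|/2)|$. By dominated convergence, $K_{n,p}\to\log\|x-y\|$ in $L^2$ as $n\to\infty$ and $p\to0$. Hence $\lambda_{n,p}\to\lambda_d$. Consequently, for large $n$, the exponent $t/N$ is admissible if $t<1/\lambda_d$ and is not admissible if $t>1/\lambda_d$. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}\label{pt2}

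\noindent\textit{Proof of (i).} We use the coordinates and notation of Lemma \ref{l4}; all constants depend only on $d$. Let $|S|=N$, let $c$ be a real contrast, and let $0<p\le1/2$. Write $c(P)=\sum_{x\in P}c_x$.

For $t>0$, partition $S$ at random according to the value of $\lfloor\langle x,\xi\rangle/t+\zeta\rfloor$, where $\zeta$ is uniform on $[0,1]$ and independent of $\xi$. Given $\xi$, two sites $x,y$ are separated with probability $\min(|\langle x-y,\xi\rangle|/t,1)$. Let $\Sigma(t)=\E\sum_Pc(P)^2$, where $P$ runs over the cells. Since $c$ is a contrast,
\[
\Sigma(t)=-\sum_{x,y}c_xc_y\,\E\min(|\langle x-y,\xi\rangle|/t,1).
\]
Apply the identity
\[
u^p=p(1-p)\int_0^\infty t^{p-1}\min(u/t,1)\,dt\qquad(u\ge0)
\]
to both terms on the right of $\|x\|^p=\E|\langle x,\xi\rangle|^p-p^2V(x)\|x\|^p$. This gives
\begin{equation}\label{dec}
\frac{Q_p(c)}{p(1-p)}=\int_0^\infty t^{p-1}\Big\{\Sigma(t)+p^2\sum_{x,y}c_xc_y\,k\Big(\frac{x-y}{t}\Big)\Big\}dt .
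\end{equation}
We bound the second term by the first in three steps.

\smallskip
\textit{Step 1: a transport norm.} Put $\rho_t(x,y)=\min(1,\|x-y\|/t)^{1/16}$ and
\[
\|c\|_t=\sup\Big\{\Big|\sum_xc_xf(x)\Big|:\ |f(x)-f(y)|\le\rho_t(x,y)\text{ on }S\Big\}.
\]
By Lemma \ref{l4}(ii), the mixed difference of $k((x-y)/t)$ between $x,x'$ and $y,y'$ is at most
\[
C\min\{\rho_t(x,x'),\rho_t(y,y')\}^2\le C\rho_t(x,x')\rho_t(y,y')
\]
in absolute value. Applying the definition of $\|c\|_t$ first in $y$ and then in $x$, we get
\begin{equation}\label{tr}
\Big|\sum_{x,y}c_xc_y\,k\Big(\frac{x-y}t\Big)\Big|\le C\|c\|_t^2 .
\end{equation}

\textit{Step 2: a good partition at each scale.} Let $M=KN^4$, where $K\ge4^8$ is a large constant. Two sites at distance at most $t/M$ are separated with probability at most $C/M$. By Lemma \ref{l4}(i), two sites at distance more than $Mt$ share a cell with probability at most $CM^{-1/2}$. For large $K$, the probability that either event occurs for some pair is at most $1/3$. By Markov's inequality, $\sum_Pc(P)^2\le2\Sigma(t)$ with probability at least $1/2$. Hence there is a partition $\mathcal P(t)$ such that:
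\begin{itemize}
\item sites at distance at most $t/M$ share a cell;
\item every cell has diameter at most $Mt$;
\item $\sum_P|c(P)|\le\sqrt{2N\Sigma(t)}$, by the Cauchy--Schwarz inequality.
\end{itemize}

\textit{Step 3: summation over scales.} Fix $t$ and set $t_l=tM^{-2l-1}$ for $l\ge0$. The first two properties show that $\mathcal P(t_l)$ refines $\mathcal P(t_{l-1})$. Let $f$ be as in the definition of $\|c\|_t$. After subtracting a constant, we may assume that $|f|\le1$.

Choose a representative in each cell of $\mathcal P(t_l)$, and let $f_l(x)$ be the value of $f$ at the representative of the cell containing $x$. Put $f_{-1}=0$. Then $f_l=f$ for large $l$. Each difference $f_l-f_{l-1}$ is constant on the cells of $\mathcal P(t_l)$. It is bounded by $1$ for $l=0$, and by $M^{-(l-1)/8}\le4^{1-l}$ for $l\ge1$. Therefore
\[
\|c\|_t\le\sum_{l\ge0}4^{1-l}\sqrt{2N\Sigma(t_l)},\qquad\text{and so}\qquad
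\|c\|_t^2\le CN\sum_{l\ge0}4^{-l}\Sigma(t_l).
\]
If $M^{2p}\le2$, a change of variables in each term gives
\[
\int_0^\infty t^{p-1}\|c\|_t^2\,dt\le CN\sum_{l\ge0}4^{-l}M^{(2l+1)p}\int_0^\infty t^{p-1}\Sigma(t)\,dt\le CN\int_0^\infty t^{p-1}\Sigma(t)\,dt .
\]
Combining this with (\ref{dec}) and (\ref{tr}), we obtain
\[
Q_p(c)\ge p(1-p)(1-CNp^2)\int_0^\infty t^{p-1}\Sigma(t)\,dt .
\]
For $p=\kappa_d/\sqrt N$ with $\kappa_d$ small, the conditions $p\le1/2$, $M^{2p}\le2$ and $CNp^2\le1$ hold for every $N\ge3$. This proves (i).

\medskip
\noindent\textit{Proof of (ii) and (iii).} The lower bounds follow from (\ref{dmb}), part (i) and Remark \ref{rL0}. By (\ref{dmb}), it suffices to prove the upper bounds for large $N$.

Take $f$ from Lemma \ref{l1}, normalized so that its positive and negative parts are probability densities. Let $m=\lfloor N/2\rfloor$. Draw $x_1,\dots,x_m$ from the first density and $y_1,\dots,y_m$ from the second, all independently. These points are almost surely distinct. Give them the weights $1$ and $-1$ respectively, and add a site of weight zero if $N$ is odd. For $p\le1/2$,
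\[
\E Q_p(c)=m^2\mathcal Q_p(f)+m\big(\E\|x_1-x_2\|^p+\E\|y_1-y_2\|^p\big)\le m^2\mathcal Q_p(f)+Cm .
\]
In case (i) of Lemma \ref{l1}, this is negative for $p=KN^{-1/2}$ with $K$ large. In case (ii), $\mathcal Q_p(f)\le-\kappa p$ for small $p$, so it is negative for $p=K/N$ with $K$ large. In either case some realization has $Q_p(c)<0$, which gives the upper bound. \hfill$\square$

\subsection{Proof of Corollary \ref{c2}}

\noindent Here constants may depend on $a$. First let $n$ be large and $p\le n^{-4/3}$. For a contrast $c$,
\[
\sum_{k,k'}c_k\overline{c_{k'}}\exp(-a\|k-k'\|^p)=\sum_m\tilde b_mu_m,\qquad \tilde b_m=e^{-am^p}-e^{-a(m+1)^p}.
\]
We have $\tilde b_0=1-e^{-a}$. For $1\le m<n$, the midpoint rule gives
\[
\tilde b_m=\frac{2ae^{-a}p}{\nu}\{1+(1-a)p\log(\nu/2)+O(p^2L^2)\}+O(pm^{-3}).
\]
As in Lemma \ref{l2}, the quadratic form therefore equals
\[
(1-e^{-a}+o(1))|c|_2^2+2ae^{-a}\{(1+O(p))\,pA(c)+(1-a)p^2B(c)\}.
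\]
For the contrast in (\ref{test}), this is negative whenever $K(L/n)^{3/2}\le p\le n^{-4/3}$, with $K$ large.

If $p>n^{-4/3}$, apply the same conclusion to the subgrid of side $n'=\lfloor p^{-3/4}\rfloor$. For small $p_0$, the side used in either case is large, and in the second case $K(\log n'/n')^{3/2}\le p\le(n')^{-4/3}$. \hfill$\square$

\end{document}
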